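# Querying Circumscribed Knowledge Bases on Tree-Like Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical ontology-mediated queries based on $\mathcal{ALCI}$ can be evaluated in linear time on ABoxes of bounded treewidth. We show that under circumscription, a fixed $\mathcal{EL}$ TBox and a fixed conjunctive query with five atoms are coNP-hard on disjoint unions of subdivided stars. These *spider forests* turn out to be the only obstruction. On a subgraph-closed class of graphs, all unions of conjunctive queries over circumscribed $\mathcal{ALCHIO}$ TBoxes are definable in monadic second-order logic if and only if the class omits a spider forest. For classes closed under topological minors and logics between $\mathcal{EL}$ and $\mathcal{ALCHIO}$, we obtain a trichotomy: the data complexity is linear, coNP-complete, or $\Pi^P_2$-complete. We also treat DL-Lite and atomic queries.

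## 1 Introduction

Circumscription allows a description logic (DL) ontology to declare that certain concept names have as few instances as possible. It is used to model defaults and to state that part of the data is complete. Its cost for conjunctive queries (CQs) and their unions (UCQs) was determined by Lutz, Manière, and Nolte (2023), cited below as LMN. The data complexity is $\Pi^P_2$-complete from $\mathcal{EL}$ to $\mathcal{ALCHIO}$, and coNP-complete from $\text{DL-Lite}_{\mathsf{core}}$ to $\text{DL-Lite}^{\mathcal H}_{\mathsf{bool}}$.

A standard response to high data complexity is to restrict the shape of the data. Without circumscription, this works because existential witnesses can be placed in private trees below the individuals, so that a labeling of the ABox describes a model. The unravelings of LMN are different. They have edges that return to a *core* of the model, and the core may contain arbitrarily many individuals. A model can thus lay a second graph over the ABox, and a CQ can inspect that graph. We ask for which shapes of data this second graph matters.

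The answer is governed by *spider forests*, the disjoint unions of subdivided stars. On these very simple ABoxes, a single CQ can force an arbitrarily large second graph and use it to encode propositional satisfiability. Bounded treewidth therefore does not ensure tractability, unless P = NP.

Our main result is the converse. If the ABoxes omit some spider forest as a subgraph, then all existential witnesses in a countermodel can be redirected to a *constant* number of elements, with no change to any concept extension and no new query match. UCQs then become definable in monadic second-order logic (MSO). Evaluation takes linear time, for example, on trees of bounded degree and on ABoxes of bounded treedepth. For subgraph-closed classes, we show that omitting a spider forest is also necessary for MSO-definability. This characterization needs neither a treewidth bound nor a complexity-theoretic assumption.

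Table 1 gives the resulting classification, including DL-Lite and atomic queries (AQs). Proofs omitted from the main text are in the appendix.

| Class of ABox graphs | (U)CQs, $\mathcal{EL}$ to $\mathcal{ALCHIO}$ | UCQs, $\text{DL-Lite}_{\mathsf{core}}$ to $\text{DL-Lite}^{\mathcal H}_{\mathsf{bool}}$ | AQs, $\mathcal{EL}$ to $\mathcal{ALCHIO}$ |
|---|---|---|---|
| Bounded treewidth, omits a spider forest | linear (Thm. 1) | linear (Thm. 1) | linear (Thm. 8) |
| Bounded treewidth, contains all spider forests | coNP-c. (Thm. 3, 4) | coNP-c. (Thm. 7) | linear (Thm. 8) |
| Unbounded treewidth, closed under topological minors | $\Pi^P_2$-c. (Thm. 6) | coNP-c. (Thm. 7) | $\Pi^P_2$-c. (Thm. 6) |

*Table 1: Data complexity on circumscribed KBs, for subgraph-closed classes of graphs.*

**Related Work.** The complexity of circumscribed DLs was first mapped out by Bonatti, Lutz, and Wolter (2009). Lutz and Manière (2024) extend query evaluation to the guarded fragment, and Lutz, Seylan, and Wolter (2019) classify ontologies and queries with closed predicates. These classifications concern the logical language, whereas ours concerns the data. The data complexity lower bounds of LMN use ABoxes of unbounded treewidth.

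The closest work is that of Lutz, Sabellek, and Schulze (2022). They give linear-time algorithms for UCQs over classical $\mathcal{ALCI}$ ontologies on data of bounded treewidth, and of bounded cliquewidth when a decomposition is given. They also show coNP-hardness at treewidth 2 for functional roles without unique names. Propositional circumscription is tractable at bounded treewidth (Gottlob, Pichler, and Wei 2010). Excluded subdivided stars are studied for several graph problems by Johnson et al. (2023).

Our upper bound builds on two earlier ideas. Rudolph and Glimm (2010) bound the number of nominal-like elements in a countermodel by replacing almost all of them with newly constructed limit elements. We cannot add elements, since this may destroy minimality. We find the replacements inside the given model, using sunflowers in the sense of Erdős and Rado (1960). The second idea is to merge elements with the same colored neighborhood. It comes from universal graphs for bounded degree (Häggkvist and Hell 1993; Dreyer, Malon, and Nešetřil 2002), and LMN use a related quotient.

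## 2 Preliminaries

We use the DLs and the semantics of LMN, including the standard names assumption. In particular, $\mathcal{ALCHIO}$ concepts are built from $\top$, concept names, and nominals using $\neg$, $\sqcap$, and $\exists r$, where $r$ is a role name or its inverse. A TBox $\mathcal T$ consists of concept and role inclusions, and $\mathsf{sub}(\mathcal T)$ is its set of subconcepts. A knowledge base (KB) is a pair $\mathcal K=(\mathcal T,\mathcal A)$, where $\mathcal A$ is an ABox with individuals $\mathsf{ind}(\mathcal A)$.

A *circumscription pattern* $\mathsf{CP}$ declares each concept name minimized, fixed, or varying, and gives a strict partial order $\prec$ on the minimized names. We write $\mathcal J<_{\mathsf{CP}}\mathcal I$ if the two interpretations have the same domain, agree on the fixed names, and satisfy the following:

- for every minimized $A$ with $A^{\mathcal J}\not\subseteq A^{\mathcal I}$, some $B\prec A$ has $B^{\mathcal J}\subsetneq B^{\mathcal I}$;
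- some minimized $A$ has $A^{\mathcal J}\subsetneq A^{\mathcal I}$, while $B^{\mathcal J}=B^{\mathcal I}$ for all $B\prec A$.

Roles always vary, so $<_{\mathsf{CP}}$ does not depend on them. A model $\mathcal I$ of $\mathcal K$ is *minimal* if $\mathcal K$ has no model $\mathcal J<_{\mathsf{CP}}\mathcal I$.

An *ontology-mediated query (OMQ)* consists of an $\mathcal{ALCHIO}$ TBox $\mathcal T$, a pattern $\mathsf{CP}$, and a UCQ $q$, over a finite signature $\Sigma$ that is also used for ABoxes and interpretations. We may assume that $q$ is Boolean, since a candidate answer can be marked with fresh varying concept names. We may also assume that all individuals of $\mathcal T$ occur in the ABox. Both conventions only require adding concept assertions. A *countermodel* for $\mathcal A$ is a minimal model of $(\mathcal T,\mathcal A)$ in which $q$ is false. *Evaluation* is the problem of deciding that no countermodel exists.

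The *graph* of an ABox or interpretation joins two distinct elements when some role connects them. For a class $\mathcal G$ of finite graphs, a *$\mathcal G$-ABox* is an ABox whose graph is isomorphic to a member of $\mathcal G$. An OMQ is *MSO-definable on $\mathcal G$* if some MSO sentence, with constants for the nominals, holds in exactly those $\mathcal G$-ABoxes that have a countermodel. Every MSO sentence can be evaluated in linear time at bounded treewidth (Courcelle 1990; Bodlaender 1996).

All complexity statements concern data complexity. Upper bounds hold for every OMQ of the language in question, and lower bounds for some OMQ. Algorithms for $\mathcal G$-ABoxes need not test membership in $\mathcal G$.

The *spider* $S_\ell$ consists of $\ell$ disjoint paths with $\ell$ vertices each and a center adjacent to one end of every path. We write $\ell S_\ell$ for $\ell$ disjoint copies of it. A *spider forest* is a subgraph of some $\ell S_\ell$.

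**Example 1.** Suppose that tasks come in three sorts $A_0,A_1,A_2$, each handled by the staff of one department:
$$\mathcal T_0=\{A_h\sqsubseteq\exists\mathsf{by}.M_h\mid h=0,1,2\}.$$
We minimize $M_0,M_1,M_2$, without preferences, to say that the staff lists are complete. All other names vary. The role $\mathsf{next}$ arranges tasks into workflows, and $\mathsf{audit}(y,w)$ says that $w$ audits task $y$. The Boolean CQ
$$q_0=\mathsf{next}(x,x')\wedge\mathsf{by}(x,u)\wedge\mathsf{by}(x',w)\wedge\mathsf{by}(y,u)\wedge\mathsf{audit}(y,w)$$
asks whether someone hands work over to one of their own auditors. We call this OMQ $Q_0$.

## 3 Between $\mathcal{ALCHIO}$ and $\mathcal{EL}$

We treat the rows of Table 1 in order, after isolating the properties of circumscription that the upper bounds need.

### 3.1 Fundamental Observations

First, repeated elements outside the ABox can be dropped.

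**Lemma 1.** *Let $\mathcal I$ be a minimal model of $\mathcal K$ and let $\mathsf{ind}(\mathcal A)\subseteq\Delta\subseteq\Delta^{\mathcal I}$. Suppose that $\mathcal I|_\Delta$ is a model of $\mathcal K$, and that every element outside $\Delta$ satisfies the same concept names as some element of $\Delta\setminus\mathsf{ind}(\mathcal A)$. Then $\mathcal I|_\Delta$ is minimal.*

Second, minimality can be checked without seeing any edges outside the ABox.

**Lemma 2.** *From $\mathcal T$ and $\mathsf{CP}$ one can compute an MSO formula with one free set variable per concept name such that the following holds. A model $\mathcal I$ of $(\mathcal T,\mathcal A)$ is minimal iff its concept extensions satisfy the formula in the structure obtained from $\mathcal A$ by adding $\Delta^{\mathcal I}\setminus\mathsf{ind}(\mathcal A)$ as isolated elements.*

The query does see the other edges. MSO can quantify over them when they have the following form.

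**Definition 1.** A model $\mathcal I$ of $(\mathcal T,\mathcal A)$ is *$c$-anchored* if some set $W$ of at most $c$ elements contains $\Delta^{\mathcal I}\setminus\mathsf{ind}(\mathcal A)$ and an endpoint of every role edge that does not follow from $\mathcal A$ and the role inclusions.

### 3.2 Omitting a spider forest

**Theorem 1.** *From an OMQ and $\ell\ge1$, one can compute a number $c$ and an MSO sentence $\varphi$ such that the following are equivalent for all ABoxes $\mathcal A$ whose graph has no subgraph $\ell S_\ell$:*

1. *$\mathcal A$ has a countermodel;*
2. *$\mathcal A$ has a $c$-anchored countermodel;*
3. *$\mathcal A\models\varphi$.*

*On such ABoxes of bounded treewidth, evaluation thus takes linear time.*

We derive this from a purely combinatorial statement. Let $\mathcal B$ be an interpretation with domain $V$, and let $f=(f_1,\dots,f_m)$ be functions from $V$ to $V$. We write $\mathcal B^f$ for the expansion of $\mathcal B$ that interprets a fresh role name $p_i$ as the graph of $f_i$. The $p_i$-edges are called *pointers*. In the application, $\mathcal B$ carries the ABox edges and $f$ chooses existential witnesses.

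**Theorem 2 (Rewiring).** *From $\Sigma,m,k,\ell$ one can compute a number $c$ with the following property. Let $\mathcal B$ be a $\Sigma$-interpretation whose graph has finitely many edges and no subgraph $S_\ell$. For all functions $f=(f_1,\dots,f_m)$ on its domain, there are functions $g=(g_1,\dots,g_m)$ with at most $c$ values in total such that every Boolean CQ with at most $k$ variables that holds in $\mathcal B^g$ also holds in $\mathcal B^f$.*

Fix $\mathcal B$ and $f$, let $G$ be the graph of $\mathcal B$, and assume $k\ge1$. In the proof, *bounded* means bounded by a computable function of $\Sigma,m,k,\ell$.

We keep the pointers into a bounded set of *hubs* and replace all other targets. We cannot expect a replacement to relate to the hubs exactly as the original does. For instance, if $f_1$ runs along a long path, then an element next to a hub is already unique in this respect. It suffices, however, that every connection of the replacement to a hub is also present at the original.

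**Bounding the degree.** Vertices of $G$ may have high degree, but almost all their neighbors are then redundant. The next lemma removes this redundancy while protecting any chosen set of elements.

**Lemma 3.** *There are a bounded $d\ge1$, a set $R\subseteq V$ such that $G[R]$ has degree at most $d$, and sets $E_v\ni v$ of size at most $d$, for $v\in V$, with the following properties. For every $Z\subseteq V$ and $V_Z=R\cup\bigcup_{z\in Z}E_z$:*

1. *every edge of $G[V_Z]$ lies within $R$ or within some $E_z$ with $z\in Z$;*
2. *some homomorphism from $\mathcal B$ to $\mathcal B|_{V_Z}$ is the identity on $V_Z$.*

Let $G_v$ be the union of the graphs $G[R]$ and $G[E_v]$. Let $L_v$ be the set of vertices at distance at most $4k$ from $E_v$ in $G_v$. It has bounded size, so we can list it, with repetitions, as a tuple $t_0(v)$ of fixed length that starts with $v$. Let $t_{j+1}(v)$ be the concatenation of $t_0(v)$ and all $t_j(f_i(x))$, where $x$ runs through $t_0(v)$ and $i\le m$. Write $N_j(v)$ for the set of entries of $t_j(v)$. Thus
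$$N_{j+1}(v)=L_v\cup\bigcup_{x\in L_v,\ i\le m}N_j(f_i(x)).\tag{1}$$

Put $t(v)=t_k(v)$ and let $n$ be its length. The *shape* of $v$ is the quantifier-free type, with equality, of $t(v)$ in $\mathcal B^f$. If $v$ and $v'$ have the same shape, then $t(v)\mapsto t(v')$ defines an isomorphism $\theta_{v,v'}$ between induced substructures of $\mathcal B^f$. It maps $N_j(v)$ onto $N_j(v')$ for all $j\le k$.

**Finding replacements.** A *kind* consists of a shape and a partial map $\alpha$ from $\{1,\dots,n\}$ to $V$. It is *open* if $\alpha(1)$ is undefined. An element $v$ *matches* the kind if it has that shape and $t(v)$ extends $\alpha$. Its *petal* is then the set of entries of $t(v)$ at the positions where $\alpha$ is undefined.

**Lemma 4.** *For every computable $F:\mathbb N\to\mathbb N$, there is a list of $J$ kinds such that every element matches one of them, and every open kind on the list is matched by $F(J)$ elements with pairwise disjoint petals. A bound on $J$ is computable from $F$, $n$, and the number of possible shapes.*

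To specify $F(J)$, put $\delta=d(nJ+2)+m+1$. Let $\nu$ be the number of isomorphism types of $(\Sigma\cup\{p_1,\dots,p_m\})$-structures that have at most $nJ+\delta^{k+1}$ elements, a distinguished tuple of length at most $nJ+1$, and a partial coloring with $\delta^{2k+1}$ colors. Set
$$F(J)=(nJ+J)^{mn}\,(dnJ+nJ\nu+\nu).$$

Apply Lemma 4. The set $H$ of *hubs* consists of all values of the maps $\alpha$ on the list, so $|H|\le nJ$. Every $e\notin H$ matches an open kind on the list, and we fix one such kind $\mathsf{kind}(e)$. The *$i$-th request* of $v$ is $f_i(v)$ if this is a hub, and $\mathsf{kind}(f_i(v))$ otherwise.

For each open kind $\kappa$ on the list, choose a *pool* $P_\kappa$ of $\nu$ elements matching $\kappa$ such that:

- **(P1)** the petals of all pool elements, across all pools, are pairwise disjoint and avoid $\bigcup_{z\in H}E_z$;
- **(P2)** for $w,w'\in P_\kappa$, corresponding entries of $t_0(w)$ and $t_0(w')$ have the same requests.

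We can do so one kind at a time. By the pigeonhole principle, at least $dnJ+nJ\nu+\nu$ candidates agree as in (P2). At most $dnJ+nJ\nu$ elements must be avoided, and each lies in the petal of at most one candidate.

Since petals avoid $H$, the petal of a pool element $w$ is exactly $N_k(w)\setminus H$. Hubs occur in $t(w)$ only at positions prescribed by its kind. Hence:

- **(P3)** if $w\in P_\kappa$ and $e$ matches $\kappa$, then $\theta_{w,e}$ fixes every hub in $N_k(w)$.

Let $Z$ consist of the hubs and pool elements, and put $\mathcal C=\mathcal B|_{V_Z}$. The set $Z$ has bounded size. A non-hub lies in at most $nJ+1$ of the sets $E_z$ with $z\in Z$. So its degree in $\mathcal C$ is at most $d(nJ+2)$, independently of the size of the pools.

From now on, distances and balls are taken after deleting $H$. If $w$ is a pool element and $x\in L_w\setminus H$, then by (P1), $x$ lies in no $E_z$ with $z\in Z\setminus\{w\}$. By Lemma 3, all edges of $\mathcal C$ at $x$ therefore belong to $G_w$. Induction along paths, together with (P1)–(P3), gives:

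- **(P4)** $L_w$ contains the $4k$-ball of $w$ in $\mathcal C$ and all hubs adjacent to its $k$-ball. Distinct pool elements have distance greater than $4k$. For $w,w'$ in the same pool, $\theta_{w,w'}$ is an isomorphism between their $k$-balls that preserves requests and edges to and from hubs.

**Using the replacements.** We first allow unlimited copies of the pools. An *unraveling* consists of copies of $\mathcal C$ that share $H$ and are otherwise disjoint, together with pointers satisfying the following conditions. Copies of an element inherit its requests.

- **(U1)** For each $i$, every non-hub has exactly one outgoing $p_i$-edge, and every hub has at least one. If the $i$-th request is a hub, the edge ends there. If it is a kind $\kappa$, the edge ends in a copy of an element of $P_\kappa$ and is called a *link*.
- **(U2)** No two links end in the same element.
- **(U3)** The copies of $\mathcal C$, with the links that start outside $H$ as undirected edges, form a forest without loops or parallel edges.

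If only some pointers are missing, a structure can be completed to an unraveling by repeatedly adding them, each new link leading to a fresh copy. After deleting $H$, an unraveling has degree at most $\delta$.

**Lemma 5.** *Every Boolean CQ with at most $k$ variables that holds in an unraveling holds in $\mathcal B^f$.*

It remains to fit an unraveling into a single copy of $\mathcal C$. A *coloring* of an unraveling assigns one of $\delta^{2k+1}$ colors to each non-hub so that distinct elements at distance at most $2k$ get distinct colors. Any partial coloring with this property extends greedily to a total one.

For $j\le k$, the *$j$-view* of a non-hub $u$ is the colored substructure induced by $H$ and the $j$-ball of $u$, with $u$ distinguished. Views are taken up to isomorphisms that fix $H$ pointwise. There are at most $\nu$ different $k$-views.

Call $(\kappa,\sigma)$ *realizable* if, in some colored unraveling, a link ends in a copy of an element of $P_\kappa$ that has $k$-view $\sigma$. Choose distinct elements $w_{\kappa,\sigma}\in P_\kappa$ for the realizable pairs.

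**Lemma 6.** *Some colored unraveling $\mathcal U$ has a copy of $\mathcal C$ in which every $w_{\kappa,\sigma}$ has $k$-view $\sigma$.*

Identify $\mathcal C$ with this copy and define $g_i(v)$ for $v\in V_Z$ as follows. If the $i$-th request of $v$ is a hub, take that hub. If it is a kind $\kappa$, follow a $p_i$-link from $v$ in $\mathcal U$, let $\sigma$ be the $k$-view of its target, and take $w_{\kappa,\sigma}$.

**Lemma 7.** *Every Boolean CQ with at most $k$ variables that holds in $\mathcal C^g$ holds in $\mathcal U$.*

Finally, let $h:\mathcal B\to\mathcal C$ be the homomorphism from Lemma 3, and put $g_i(v)=g_i(h(v))$ for $v\notin V_Z$. All values of $g$ lie in $Z$, and $h$ is a homomorphism from $\mathcal B^g$ to $\mathcal C^g$. With Lemmas 5 and 7, this proves Theorem 2. The appendix derives Theorem 1 from it.

### 3.3 Admitting all spider forests

Bounded treewidth alone still removes one level of the polynomial hierarchy.

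**Theorem 3.** *UCQ evaluation on circumscribed $\mathcal{ALCHIO}$ KBs is in coNP on ABoxes of bounded treewidth.*

The algorithm guesses a countermodel of polynomial size, as provided by LMN, and checks its minimality using Lemma 2. Example 1 gives a matching lower bound.

**Theorem 4.** *Evaluating $Q_0$ is coNP-hard on ABoxes whose graph is a spider forest.*

The reduction encodes a reference to an individual as the length of a path. For a word $h_0\cdots h_i$ over $\{0,1,2\}$, a *chain* consists of fresh individuals $x_0,\dots,x_i$ with assertions $A_{h_j}(x_j)$ for $j\le i$ and $\mathsf{next}(x_j,x_{j+1})$ for $j<i$. Adding $\mathsf{audit}(x_i,w)$ makes it a *leg at $w$* with *end* $x_i$. In a model, a *value* of $x_j$ is a $\mathsf{by}$-successor of $x_j$ in $M_{h_j}$.

Each of our ABoxes asserts an instance of $M_h$ whenever it asserts one of $A_h$. On every domain that contains the individuals, there is then a model in which each $M_h$ has only its asserted instances. So the minimal models are exactly the models with this property. In a countermodel, moreover:

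> (†) If consecutive elements of a chain have values $u$ and $w$, then no leg at $w$ has an end with value $u$.

For $N\ge1$, let $\mathcal A_N$ contain $M_0(z_0)$ and $M_1(z_1),\dots,M_1(z_N)$, and a leg $01^i$ at $z_j$ for all $1\le j\le N$ and $0\le i\le N$ with $i\ne j-1$.

**Lemma 8.** *Let an ABox as above extend $\mathcal A_N$ without further assertions for $M_0$ or $M_1$, and let it have a countermodel. If one of its chains begins with $01^i$, then $i\le N$, and $z_i$ is the only value of $x_i$ in that countermodel.*

*Proof.* We use induction on $i$, for all chains simultaneously. The case $i=0$ is immediate. Suppose that a chain begins with $01^{i+1}$ and $x_{i+1}$ has value $z_j$. If $j\ne i+1$, then there is a leg $01^i$ at $z_j$. By induction, both its end and $x_i$ have value $z_i$, contradicting (†). ∎

*Proof of Theorem 4.* Take a CNF formula with variables $v_1,\dots,v_s$, where $s\ge1$. Let $C_1,\dots,C_N$ list first the sets $C_i=\{v_i,\neg v_i\}$ for $i\le s$, and then the clauses. Extend $\mathcal A_N$ with:

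- an individual $L$ and the assertion $M_2(L)$ for every literal $L$;
- a leg $01^j$ at $L$ whenever $L\notin C_j$;
- a leg $01^i2$ at $z_0$ for $1\le i\le s$;
- an unattached chain $01^j20$ for $s<j\le N$.

The graph is a spider forest of polynomial size. We show that there is a countermodel iff the formula is satisfiable.

In a countermodel, Lemma 8 and (†) imply that the last element of a prefix $01^j2$ has its values in $C_j$. For $i\le s$, choose a value $L_i$ of the end of the leg $01^i2$, and make $L_i$ false. For $j>s$, let $L\in C_j$ be a value of the $A_2$-element of the chain $01^j20$. The next element has value $z_0$, so by (†), $L$ is none of the $L_i$. Thus $L$ is true.

Conversely, take a satisfying assignment and give every chain element a single value. The last element of a prefix $01^i$ gets $z_i$. The end of the leg $01^i2$ gets the false literal of $C_i$. The last two elements of $01^j20$ get a true literal of $C_j$ and $z_0$. Consecutive values then have one of three forms: $(z_i,z_{i+1})$, or $(z_j,L)$ with $L\in C_j$, or $(L,z_0)$ with $L$ true. Each satisfies (†). The ABox with these $\mathsf{by}$-edges added is therefore a countermodel. ∎

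The same construction shows that the hypothesis of Theorem 1 is optimal.

**Theorem 5.** *For a subgraph-closed class $\mathcal G$, the following are equivalent:*

1. *$\mathcal G$ omits some spider forest;*
2. *for every OMQ, there is a $c$ such that every $\mathcal G$-ABox with a countermodel has a $c$-anchored one;*
3. *every OMQ is MSO-definable on $\mathcal G$;*
4. *$Q_0$ is MSO-definable on $\mathcal G$.*

### 3.4 Unbounded treewidth

A class of unbounded treewidth has every planar graph as a minor of some member (Robertson and Seymour 1986), and a minor of degree at most 3 is a topological minor. If the class is closed under topological minors, it therefore contains all planar graphs of degree at most 3.

**Theorem 6.** *Let $\mathcal G$ have unbounded treewidth and be closed under topological minors. For all DLs between $\mathcal{EL}$ and $\mathcal{ALCHIO}$, the evaluation of AQs, CQs, and UCQs on circumscribed KBs with $\mathcal G$-ABoxes is $\Pi^P_2$-complete.*

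The upper bound holds on all ABoxes (LMN, Theorem 3). For the lower bound, we apply their technique of freezing a valuation by minimized names to planar circuits.

## 4 DL-Lite

Theorem 1 covers $\text{DL-Lite}^{\mathcal H}_{\mathsf{bool}}$, and UCQ evaluation in this logic is in coNP on all ABoxes (LMN, Theorem 8). Only the lower bounds remain.

**Theorem 7.** *UCQ evaluation on circumscribed $\text{DL-Lite}_{\mathsf{core}}$ KBs is coNP-hard on spider forests and on planar graphs of degree at most 3. One minimized concept name suffices, without fixed names or disjointness constraints.*

*Proof.* For spider forests, replace $\mathcal T_0$ by the inclusions $A_h\sqsubseteq\exists\mathsf{by}$ and $\exists\mathsf{by}^-\sqsubseteq M$, and minimize only $M$. Assert $M$ on all $z_j$ and all literals. Add to $q_0$ the Boolean disjuncts $A_h(x)\wedge\mathsf{by}(x,y)\wedge M_{h'}(y)$ for $h\ne h'$. The minimal models are those in which $M$ has only its asserted instances. In a countermodel, every $\mathsf{by}$-successor of an $A_h$-element is thus an asserted instance of $M_h$, and the proof of Theorem 4 applies.

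For planar graphs, use the circuit ABoxes of Appendix D and assert $\mathsf{Node}$ on all inputs and gates. Take the inclusions $\mathsf{Node}\sqsubseteq\exists e$ and $\exists e^-\sqsubseteq\mathsf{Val}$, and minimize $\mathsf{Val}$. Every node must then choose a truth value via $e$. The query has one disjunct for each way in which a gate and its inputs can violate the NAND table, and one stating that the output is false. A countermodel exists iff the circuit is satisfiable. ∎

## 5 Atomic Queries

An AQ cannot inspect the edges added by a model, and spider forests play no role for it.

**Theorem 8.** *Every OMQ whose query has no role atoms is MSO-definable on all graphs. In particular, AQ evaluation on circumscribed $\mathcal{ALCHIO}$ KBs takes linear time on ABoxes of bounded treewidth.*

Thus AQs and CQs, which have the same data complexity on unrestricted circumscribed $\mathcal{EL}$ KBs, are separated on forests unless P = NP.

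## 6 Conclusion

On subgraph-closed classes, spider forests determine whether circumscribed UCQs can be defined in MSO. Theorems 1, 4, and 5 also hold when concept names are closed instead of minimized. The counterparts of Lemmas 1 and 2 are then trivial, and the minimized names of $Q_0$ already act as closed ones in our reductions.

Several questions remain. Our constant $c$ is computable, but we have no elementary bound on it. We do not know whether a single CQ suffices for hardness on spider forests in $\text{DL-Lite}_{\mathsf{core}}$. Finally, we have not classified the complexity of subgraph-closed classes that have unbounded treewidth and are not closed under topological minors.

## A Proofs for Section 3.1

**Proof of Lemma 1.** Let $\pi:\Delta^{\mathcal I}\to\Delta$ fix $\Delta$ and send every other element to an element of $\Delta\setminus\mathsf{ind}(\mathcal A)$ with the same concept names. Suppose that $\mathcal J<_{\mathsf{CP}}\mathcal I|_\Delta$ is a model of $\mathcal K$. Define $\mathcal J'$ on $\Delta^{\mathcal I}$ by taking preimages of all concept and role names under $\pi$.

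The map $\pi$ is surjective, and each individual is its own only preimage. Induction thus gives $C^{\mathcal J'}=\pi^{-1}(C^{\mathcal J})$ for all $C\in\mathsf{sub}(\mathcal T)$, and $\mathcal J'$ is a model of $\mathcal K$. Taking preimages preserves and reflects inclusions, and $A^{\mathcal I}=\pi^{-1}(A^{\mathcal I}\cap\Delta)$ for every concept name $A$. Hence $\mathcal J'<_{\mathsf{CP}}\mathcal I$, a contradiction. ∎

**Proof of Lemma 2.** Let $\sqsubseteq^*$ be the reflexive transitive closure of the role inclusions and their inverses. Let $Y$ be a family of subsets $Y_C$ of the domain, one for each concept name and each $C\in\mathsf{sub}(\mathcal T)$. Define $\mathcal J_Y$ by interpreting each concept name $A$ as $Y_A$, and by putting $(u,v)$ into $r$ iff the following hold for all $\exists s.D\in\mathsf{sub}(\mathcal T)$:

- if $r\sqsubseteq^*s$ and $v\in Y_D$, then $u\in Y_{\exists s.D}$;
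- if $r^-\sqsubseteq^*s$ and $u\in Y_D$, then $v\in Y_{\exists s.D}$.

This interpretation satisfies the role inclusions. If $\mathcal J$ is a model of $\mathcal K$ and $Y_C=C^{\mathcal J}$, then $\mathcal J_Y$ contains all edges of $\mathcal J$, and induction gives $C^{\mathcal J_Y}=C^{\mathcal J}$. So $\mathcal J_Y$ is a model with the same concept extensions.

Consequently, $\mathcal I$ is minimal iff there is no $Y$ with $\mathcal J_Y\models\mathcal K$ and $\mathcal J_Y<_{\mathsf{CP}}\mathcal I$. Both conditions are first-order in the ABox, $Y$, and the concept extensions of $\mathcal I$. ∎

## B Proofs for Section 3.2

**Proof of Lemma 3.** Take a depth-first spanning forest of $G$, so that every edge joins a vertex to one of its ancestors. Call $u$ *high* if some downward path $\pi_u$ with $2\ell$ edges starts at $u$, and *low* otherwise. Fix one $\pi_u$ for each high $u$. Every vertex lies on at most $2\ell+1$ of these paths.

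*Claim.* Every ball of radius $r$ in $G$ contains at most $b(r)=a^{r+1}$ high vertices, where $a=(2\ell+2)(1+\ell(r+2\ell))$.

Suppose otherwise. Take a breadth-first tree of the ball and retain only the paths to high vertices. Some vertex $x$ has at least $a$ children. From $a$ of them, follow disjoint paths $\rho_j$, each with at most $r$ vertices, to distinct high vertices $u_j$. Each set $\rho_j\cup\pi_{u_j}$ has at most $r+2\ell$ vertices, and each vertex lies in at most $2\ell+2$ of these sets. We can thus greedily choose $\ell$ of them that are disjoint and avoid $x$. In each, follow $\rho_j$ until it first meets $\pi_{u_j}$, and continue along the longer part of $\pi_{u_j}$. This yields a copy of $S_\ell$ with center $x$, and proves the claim.

The low vertices form subtrees of height less than $2\ell$, with no edges between different subtrees. The high neighbors of such a subtree are within distance $2\ell$ of its root, so there are at most $b(2\ell)$ of them. The *context* of a low vertex $y$ lists the high neighbors of its subtree in a fixed order, followed by the proper low ancestors of $y$ from the top down. Every edge either has two high endpoints or joins a low vertex to an entry of its context.

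The *type* of a low vertex $y$ consists of the quantifier-free type in $\mathcal B$ of its context followed by $y$, and of the set of types of its children. The number of types is bounded. Among the low vertices with the same context and type, choose one *representative*.

Let $R$ consist of the high vertices and those low vertices that are representatives and have only representatives as low ancestors. For high $v$, put $E_v=\{v\}$. For low $v$, let $E_v$ consist of $v$, its context, and all vertices reached from $v$ or a low ancestor of $v$ by descending through representatives. These sets have bounded size, and every low subtree meets $R$ in boundedly many vertices.

A low vertex therefore has bounded degree in $G[R]$. A high vertex $x$ has at most $b(1)$ high neighbors. If a low subtree is adjacent to $x$, then all its high neighbors are within distance $4\ell$ of $x$. This leaves at most $2^{b(4\ell)}$ possible contexts for its root. So only boundedly many such subtrees meet $R$, and $x$ also has bounded degree in $G[R]$.

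Both $R$ and each $E_z$ contain the context of each of their low vertices. This gives Point 1.

For Point 2, let $h$ be the identity on $V_Z$, and define it on the other vertices from the top down. Send the root of a low subtree to the representative with the same context and type. Send any other vertex $y$, with parent $y'$, to the representative child of $h(y')$ that has the type of $y$. Inductively, $h(y)$ exists, lies in $V_Z$, has the type of $y$, and has as its context the image of the context of $y$. Hence $h$ preserves all concept and role atoms. ∎

**Proof of Lemma 4.** Start with one kind for each possible shape, with $\alpha$ empty. Suppose that the current list has length $J$, and that some open kind on it is not matched by $F(J)$ elements with disjoint petals. Take a maximal set of matching elements with disjoint petals, and let $Y$ be the union of these petals. Then $|Y|\le nF(J)$. Petals of an open kind are nonempty, so the petal of every matching element meets $Y$.

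Replace this kind by all kinds obtained by extending $\alpha$ at one new position with a value from $Y$. Every element still matches a kind on the list.

Let $J_i$ count the kinds whose map is defined at exactly $i$ positions. Each step decreases some $J_i$ by one and increases $J_{i+1}$ by at most $n^2F(J)$. The vector $(J_0,\dots,J_n)$ thus decreases lexicographically. Consider the tree of all sequences of vectors that obey these numerical rules. It is finitely branching and has no infinite branch, so it is finite by König's lemma. It can be computed, and its largest vector sum bounds $J$. ∎

**Proof of Lemma 5.** Let $S$ be the set of non-hubs in the image of a match, so $|S|\le k$. It suffices to map the substructure on $S\cup H$ homomorphically to $\mathcal B^f$, fixing $H$. Edges within $H$ are already edges of $\mathcal B^f$.

A *cluster* is a connected component of $S$ under the $\Sigma$-edges. It lies in a single copy of $\mathcal C$. By (P4), it contains at most one copy of a pool element, and so by (U2), at most one link ends in it. By (U3), the links within $S$ arrange the clusters into rooted trees, directed away from the roots and of height less than $k$.

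For a cluster $Y$ of height $j$, let $Y^\downarrow$ be the union of $Y$ and its descendants. Call an edge *relevant for $Y$* if it lies within $Y^\downarrow$, or joins $Y^\downarrow$ to a hub and is not a link. By induction on $j$, we construct a map $h_Y:Y^\downarrow\to V$ such that:

1. $h_Y$ sends each element of $Y$ to its original in $\mathcal C$;
2. together with the identity on $H$, it preserves concept names and relevant edges;
3. if $Y$ contains a copy of a pool element $w$, then $N_{j+1}(w)$ contains the image of $h_Y$ and all hubs on relevant edges.

Point 1 defines $h_Y$ on $Y$. Suppose that a child $Y'$ is entered by a $p_i$-link from a copy of $v$ to a copy of $w'\in P_\kappa$. Then $e=f_i(v)$ matches $\kappa$. On $(Y')^\downarrow$, use $\theta_{w',e}\circ h_{Y'}$, which is defined by Point 3 for $Y'$. By (P3), it preserves the edges relevant for $Y'$. It also sends the link to the pointer $(v,e)$. Edges within $Y$ and relevant edges between $Y$ and $H$ are preserved by Point 1. This gives Point 2.

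For Point 3, (P4) places the originals of $Y$ and their $\Sigma$-neighbors in $H$ inside $L_w$. Hubs to which $Y$ points lie in $N_1(w)$. For each child as above, the image of $(Y')^\downarrow$ and its relevant hubs lie in $N_j(e)$, which is contained in $N_{j+1}(w)$ by (1).

A link from a hub can enter only a root cluster $Y$. If it is a $p_i$-link from $z$ to a copy of $w$, replace $h_Y$ by $\theta_{w,f_i(z)}\circ h_Y$. The union of the maps for the root clusters and the identity on $H$ is the required homomorphism. ∎

**Proof of Lemma 6.** Start with one copy of $\mathcal C$, called the *home copy*, and its pointers into $H$. For each realizable pair $(\kappa,\sigma)$, put $w=w_{\kappa,\sigma}$ and take a colored unraveling witnessing realizability. In it, a link ends in an element $u$ with $k$-view $\sigma$, which is a copy of some $w'\in P_\kappa$.

Let $\mathcal C'$ be the copy containing $u$, and let $Y$ be the $k$-ball of $u$ within $\mathcal C'$. By (P4), $\theta_{w',w}$ identifies $Y$ with the $k$-ball of $w$ in the home copy, preserving requests and edges to and from hubs. The only links incident with $Y$ are the one ending in $u$ and those starting in $Y$. By (U3), those that do not start at a hub connect $\mathcal C'$ to different components of the forest without $\mathcal C'$.

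Add fresh duplicates of these components, including all pointers between them and $H$. Attach all links incident with $Y$ at the corresponding elements of the home copy. The balls for different pairs are disjoint, so (U1)–(U3) hold except for missing pointers. Complete the structure to an unraveling $\mathcal U$.

The completion does not affect the $k$-ball of $w$ in $\mathcal U$, since all requests there are already met. This ball is thus isomorphic over $H$ to the $k$-ball of $u$. Copy its colors, which are pairwise distinct. By (U3), distances within the home copy are the same in $\mathcal U$ as in $\mathcal C$. By (P4), different precolored balls therefore have distance greater than $2k$, and the coloring extends to all of $\mathcal U$. ∎

**Proof of Lemma 7.** Write $u\equiv_j u'$ if $u$ and $u'$ have the same $j$-view in $\mathcal U$. We use three facts.

(a) Every edge of $\mathcal C^g$ with an endpoint in $H$ is an edge of $\mathcal U$. For a pointer from a hub to $w_{\kappa,\sigma}$, this holds because the hub has such an edge to an element with view $\sigma$.

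(b) For every other edge $r(a,b)$ of $\mathcal C^g$, there is an edge $r(a,b')$ in $\mathcal U$ with $b'\equiv_k b$.

(c) Let $u\equiv_j u'$ with $j\ge1$. For every edge between $u$ and a non-hub $v$, there is an edge with the same label and direction between $u'$ and some $v'\equiv_{j-1}v$.

Let $\mu$ be a match in $\mathcal C^g$. The role atoms define a graph on the variables mapped outside $H$. Choose a rooted spanning tree in each component. Let $\mu'$ agree with $\mu$ on the roots and on the variables mapped into $H$. Using (b) and (c) from the top down, choose for each variable $y$ of depth $j\ge1$ an element $\mu'(y)\equiv_{k-j}\mu(y)$ at distance at most one from the image of its parent.

All depths are below $k$, so $\mu'(y)\equiv_1\mu(y)$ throughout these trees. Together with (a), this shows that $\mu'$ satisfies all concept atoms and all atoms with a variable mapped into $H$.

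For any other atom $r(y,y')$, facts (b) and (c) give an edge $r(\mu'(y),b)$ in $\mathcal U$ such that $b$ has the color of $\mu(y')$, and hence of $\mu'(y')$. The spanning tree has at most $k$ vertices, so $b$ and $\mu'(y')$ have distance at most $k$. They are therefore equal, and $\mu'$ is a match in $\mathcal U$. ∎

**Proof of Theorem 1.** We first show that Point 1 implies Point 2. Let $\mathcal I$ be a countermodel. Take a maximal family of disjoint copies of $S_\ell$ in the graph of $\mathcal A$, and let $X$ be its set of vertices. Then $|X|<\ell(\ell^2+1)$, and no copy of $S_\ell$ avoids $X$.

Let $\mathcal B$ have the domain and concept extensions of $\mathcal I$. Its role edges are the assertions of $\mathcal A$ that avoid $X$. Add fresh concept names for the following sets:

- $C^{\mathcal I}$ and its complement, for each $C\in\mathsf{sub}(\mathcal T)$;
- $\{x\}$, $\{v\mid r(v,x)\in\mathcal A\}$, and $\{v\mid r(x,v)\in\mathcal A\}$, for each $x\in X$ and role name $r$.

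The size of this signature is bounded in terms of the OMQ and $\ell$. Let $\exists r_1.D_1,\dots,\exists r_m.D_m$ be the existential concepts in $\mathsf{sub}(\mathcal T)$. Let $f_i(v)$ be a witness in $\mathcal I$ if $v\in(\exists r_i.D_i)^{\mathcal I}$, and let $f_i(v)=v$ otherwise. Choose $k\ge2$ at least as large as the number of variables in $q$, and obtain $g$ from Theorem 2.

Define $\mathcal I_g$ to have the domain and concept extensions of $\mathcal B$. Its roles are the least ones that satisfy $\mathcal A$ and the role inclusions and have an $r_i$-edge $(v,g_i(v))$ for every $v\in(\exists r_i.D_i)^{\mathcal I}$. Define $\mathcal I_f$ in the same way. All its edges are edges of $\mathcal I$.

Using the fresh names, each role of $\mathcal I_g$ has a positive quantifier-free definition in $\mathcal B^g$. The same formula defines the corresponding role of $\mathcal I_f$ in $\mathcal B^f$. Substituting these definitions into a CQ gives a union of CQs with no new variables. Hence every Boolean CQ with at most $k$ variables that holds in $\mathcal I_g$ holds in $\mathcal I$ expanded by the fresh names. In particular, $q$ is false in $\mathcal I_g$.

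Next, $C^{\mathcal I_g}=C^{\mathcal I}$ for all $C\in\mathsf{sub}(\mathcal T)$, by induction. Only $C=\exists r_i.D_i$ needs an argument.

- In $\mathcal B^f$, no $p_i$-edge leads from $C^{\mathcal I}$ to the complement of $D_i^{\mathcal I}$. The existence of such an edge is a two-variable CQ, so $\mathcal B^g$ has none either. Thus $C^{\mathcal I}\subseteq C^{\mathcal I_g}$.
- In $\mathcal I$, no $r_i$-edge leads from the complement of $C^{\mathcal I}$ to $D_i^{\mathcal I}$. So $\mathcal I_g$ has none either, and $C^{\mathcal I_g}\subseteq C^{\mathcal I}$.

After dropping the fresh names, $\mathcal I_g$ is therefore a model of $\mathcal K$. It is minimal because it differs from $\mathcal I$ only in its roles.

Let $W$ contain the values of $g$ and, for each combination of concept names realized outside $\mathsf{ind}(\mathcal A)$, one element outside $\mathsf{ind}(\mathcal A)$ that realizes it. The restriction of $\mathcal I_g$ to $\mathsf{ind}(\mathcal A)\cup W$ retains all chosen witnesses, so it is a model. It is minimal by Lemma 1, falsifies $q$, and is $|W|$-anchored. Thus Points 1 and 2 are equivalent.

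It remains to express Point 2 in MSO. The at most $c$ elements outside the ABox are simulated by finite case distinctions. Element variables guess the remaining members of $W$. Set variables guess the concept extensions and, for each $w\in W$ and role $r$, the $r$-successors of $w$. All roles are then first-order definable, so being a model that falsifies $q$ is a first-order condition. Lemma 2 expresses minimality. ∎

## C Proofs for Section 3.3

**Proof of Theorem 3.** For a fixed $\mathcal{ALCHI}$ OMQ, every ABox with a countermodel has one of size polynomial in the ABox (LMN, Lemma 6).

To cover nominals, we use the construction in Proposition 1 of LMN with one additional minimization. Replace each $\{a\}$ by a fresh varying name $A_a$. Add $A_a\sqsubseteq B_a\sqcup D_a$, the assertions $A_a(a)$ and $B_a(a)$, and the disjunct $\exists y\,D_a(y)$, where $B_a$ and $D_a$ are fresh. Minimize all $B_a$ with highest priority, then all $D_a$, and then the originally minimized names.

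In a countermodel, $D_a$ is empty. Also $B_a=\{a\}$, since otherwise we could shrink $B_a$ and enlarge $D_a$. If a model has these values for all $a$, then so does every model preferred to it, and these values force $A_a=\{a\}$. Countermodels of the two OMQs thus correspond, with the same domains.

Now guess an interpretation of polynomial size, and check in polynomial time that it is a model falsifying $q$. Check minimality using Lemma 2 and Courcelle's theorem. This takes polynomial time because adding isolated elements to the ABox does not increase its treewidth. ∎

**Proof of Theorem 5.** A subgraph-closed class that omits a spider forest excludes some $\ell S_\ell$ as a subgraph. So Point 1 implies Points 2 and 3 by Theorem 1, and Point 3 implies Point 4.

Suppose that $\mathcal G$ contains all spider forests. Let $\mathcal A_{N,j}$ be the disjoint union of $\mathcal A_N$ and a chain $01^j$. It has a countermodel for $Q_0$ iff $j\le N$. One direction is Lemma 8. For the other, give the last element of every prefix $01^i$ the value $z_i$.

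Every countermodel for $\mathcal A_{N,N}$ contains the $N+1$ disjoint $\mathsf{by}$-edges $(x_i,z_i)$ from the added chain. It is therefore not $N$-anchored, and Point 2 fails.

For any quantifier rank, there are $1\le N<j$ such that the chains $01^N$ and $01^j$ satisfy the same MSO sentences of that rank. This equivalence is preserved under disjoint union with $\mathcal A_N$ (see Makowsky 2004). But $\mathcal A_{N,N}$ has a countermodel and $\mathcal A_{N,j}$ has none. So Point 4 fails. ∎

## D Proofs for Section 3.4

**Proof of Theorem 6.** We reduce from the validity of sentences $\forall\bar x\exists\bar y\,\psi$, which is $\Pi^P_2$-complete (Stockmeyer 1976). In polynomial time, convert $\psi$ into a planar circuit of unary and binary NAND gates, using planar crossovers (McColl 1981). Realizing fan-out by trees of double negations makes the degree at most 3.

The ABox asserts $\mathsf{Var}$ on all inputs, $\mathsf X$ on the inputs $\bar x$, and $\mathsf{Out}$ on the output gate $o$. Each gate points to its arguments via $\mathsf{left}$ and $\mathsf{right}$, which coincide for unary gates. Two isolated individuals carry the assertions $\mathsf{Val}(1),\mathsf T(1),\mathsf{Val}(0),\mathsf F(0)$. The $\mathcal{EL}$ TBox is
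$$\begin{gathered}
\mathsf{Var}\sqsubseteq\exists e.\mathsf{Val},\qquad \exists e.\mathsf T\sqsubseteq\mathsf T,\qquad \exists e.\mathsf F\sqsubseteq\mathsf F,\\
\exists\mathsf{left}.\mathsf T\sqcap\exists\mathsf{right}.\mathsf T\sqsubseteq\mathsf F,\qquad \exists\mathsf{left}.\mathsf F\sqsubseteq\mathsf T,\qquad \exists\mathsf{right}.\mathsf F\sqsubseteq\mathsf T,\\
\mathsf X\sqcap\mathsf T\sqsubseteq M_{\mathsf T},\qquad \mathsf X\sqcap\mathsf F\sqsubseteq M_{\mathsf F},\qquad \mathsf{Out}\sqcap\mathsf F\sqsubseteq M_{\mathsf F}.
\end{gathered}$$
Minimize $\mathsf{Val},M_{\mathsf T},M_{\mathsf F}$, with $\mathsf{Val}\prec M_{\mathsf T}$ and $\mathsf{Val}\prec M_{\mathsf F}$, and let the other names vary. We ask whether $o$ is an answer to the AQ $\mathsf T(x)$.

For a valuation $\beta$ and any domain containing the individuals, let $\mathcal I_\beta$ be the least model in which each input $v$ has $e$-successor $\beta(v)$. In it, $\mathsf{Val}=\{0,1\}$, the set $M_{\mathsf T}$ consists of the true variables of $\bar x$, and $M_{\mathsf F}$ consists of the false ones, together with $o$ if $\beta\not\models\psi$. By the priority of $\mathsf{Val}$, every minimal model has $\mathsf{Val}=\{0,1\}$. Every model with this property contains some $\mathcal I_\beta$.

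Suppose that the sentence is valid, and let a minimal model $\mathcal I$ contain $\mathcal I_\beta$. If $\beta\not\models\psi$, choose $\beta'\models\psi$ that agrees with $\beta$ on $\bar x$. Then $\mathcal I_{\beta'}<_{\mathsf{CP}}\mathcal I$, which is impossible. So $\beta\models\psi$ and $o\in\mathsf T^{\mathcal I}$.

Otherwise, choose $\beta$ whose restriction to $\bar x$ has no satisfying extension. A model $\mathcal J<_{\mathsf{CP}}\mathcal I_\beta$ would have $\mathsf{Val}=\{0,1\}$, and hence no additional instances of $M_{\mathsf T}$ or $M_{\mathsf F}$. It would contain some $\mathcal I_{\beta'}$ with $\beta'$ equal to $\beta$ on $\bar x$. Then $\beta'\not\models\psi$, so $\mathcal J$ and $\mathcal I_\beta$ agree on all minimized names, a contradiction. Thus $\mathcal I_\beta$ is minimal, and $o\notin\mathsf T^{\mathcal I_\beta}$. ∎

## E Proofs for Section 5

**Proof of Theorem 8.** Let $\mathcal I$ be a countermodel and put $Y_C=C^{\mathcal I}$. The model $\mathcal J_Y$ from the proof of Lemma 2 has the same concept extensions. Since $q$ has no role atoms, $\mathcal J_Y$ is also a countermodel.

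Outside the ABox, retain one element for each realized pattern of membership in the sets $Y_C$. The edges of $\mathcal J_Y$ depend only on these patterns, so the restriction is a model. By Lemma 1, it is a countermodel. It again has the form $\mathcal J_{Y'}$, and the number of its elements outside the ABox is bounded in terms of the OMQ. An MSO sentence can simulate these elements, guess $Y'$, state that $\mathcal J_{Y'}$ is a model falsifying $q$, and check minimality by Lemma 2. ∎
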